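# Learning Parenthesis Languages by Enlarging the Set of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Sakamoto's theorem that parenthesis languages can be learned in polynomial time from characteristic examples and membership queries. The learner keeps a set of positive examples and has one operation: it replaces a parenthesized part of an example by a part of a given example. It keeps the result if it is positive and refutes a substitution that looked valid so far. One induction shows that, when no such step remains, the target grammar can be read off the examples.

## 1 Introduction

A membership query asks whether a string belongs to an unknown language. Such queries become useful when the learner has a second source of information. Angluin [Ang87] combined them with equivalence queries to learn regular languages, and Sakakibara [Sak90] extended her method to context-free grammars with structural data.

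The second source can also be a sample that exercises every part of the target. Angluin's algorithm ID [Ang81] learns finite automata in this way. It adds a dead state and all one-letter extensions to a given set of strings, and refines a partition of the resulting set (see [SM12] for an exposition). Sakamoto [Sak95a, Theorem 2; Sak95b] stated the corresponding theorem for parenthesis grammars, calling the sample strings *characteristic examples*. The argument in [Sak95a] identifies two nonterminals after a single exchange of subtrees. Example 1 below shows that this test is insufficient.

The closest earlier work is that of Besombes and Marion [BM04], who learn regular tree languages from a sample that uses every transition. Their result implies Sakamoto's theorem. Their learner keeps an observation table, repairs its inconsistencies with new contexts, and builds a tree automaton from the consistent table. Kasprzik [Kas12] surveys this setting and treats residual automata.

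In this paper the learner simply enlarges the set of positive examples, greedily. It needs no dead state, no table of extensions, and no consistency condition or repair procedure. Every step makes progress by definition. The proof never compares a hypothesis language with the target language. It shows that distinct nonterminals get distinct names, so the output is the target grammar itself.

Several ideas are borrowed. Refinement by lengthening a distinguishing context comes from [Ang81], rows from [Ang87], and testing the subtrees of a sample in its own contexts from [BM04]. Rows are ordered by inclusion in the learning of residual automata [BHKL09, Kas12]. Our induction has the form of an upward simulation argument [ABH+08]. The contribution is the greedy formulation and the short proof it permits. No earlier result is used in the proof.

Sections 2 and 3 fix the grammars and the learning model. Section 4 describes the algorithm, and Section 5 proves the theorem.

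## 2 Preliminaries

A *parenthesis grammar* [McN67] is a context-free grammar $G=(N,\Sigma,P,S)$ whose rules have the form $A\to(\alpha)$, with no parenthesis in $\alpha$. We let $S\subseteq N$ be a nonempty set of start symbols, which includes the case of a single one. The *size* of $G$ is $|N|+|\Sigma|$ plus the total length of the right sides. A *sentential form* is a string over $N\cup\Sigma$ derived from a start symbol.

A *context* $\beta$ is a string with one blank $\Box$, and $\beta[x]$ is the result of writing $x$ in the blank. Nonterminals $A$ and $B$ are *equivalent* if, for every $\beta$, the string $\beta[A]$ is a sentential form exactly when $\beta[B]$ is. The grammar is *backwards-deterministic* if different rules have different right sides. It is *reduced* if distinct nonterminals are inequivalent and every nonterminal occurs in the derivation of some word of $L(G)$.

As in [Sak95a], all parenthesis grammars are understood to be reduced and backwards-deterministic. We fix a target grammar $G$ and put $L=L(G)$.

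A *block* is a terminal string that starts with a left parenthesis and ends with the matching right one. Every word of $L$ is a block. Every block is uniquely of the form

$$t=(x_0\,t_1\,x_1\cdots t_k\,x_k),\qquad k\ge 0, \tag{1}$$

where the $t_i$ are blocks and the $x_i$ contain no parentheses. Each application of a rule writes one matching pair. Hence the internal nodes of a derivation tree of a terminal string correspond exactly to the occurrences of blocks in that string.

**Lemma 1** A block has at most one derivation tree, even when any nonterminal is allowed at the root. Call this nonterminal the *label* of the block. Every block occurring in a word of $L$ has a label, and replacing it by a block with the same label gives a word of $L$.

*Proof.* By induction on length, the trees of the $t_i$ in (1) are determined. They determine the right side of the rule at the root, and backwards determinism determines its left side. A block occurring in a word of $L$ is the yield of a subtree of that word's derivation tree. This subtree can be replaced by any derivation tree with the same root symbol. ∎

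In particular, a block with a label belongs to $L$ if and only if its label is in $S$.

## 3 Characteristic Examples

We recall the input model of [Sak95a].

**Definition 1** A *characteristic example* of a grammar is a word with a derivation that uses all its rules. The learner receives a set $W$ consisting of one characteristic example for each of $G_1,\dots,G_m$. Here $m\le|P|$, and the $G_i$ are subgrammars of $G$ whose union generates $L$.

The learner does not see the $G_i$, and must succeed for every such $W$. We say that a finite subset of $L$ *covers* $G$ if every rule is used in the derivation tree of one of its words. Covering sets exist because $G$ is reduced.

**Proposition 1** The set $W$ of Definition 1 covers $G$.

*Proof.* Any rule $r$ is used in the tree of some word of $L$. That tree is unique and the union of the $G_i$ generates the word, so $r$ belongs to some $G_i$. The example of that $G_i$ uses $r$. ∎

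Until Theorem 1, we assume only that $W$ covers $G$.

## 4 Learning Algorithm

The algorithm enlarges $W$ to a finite set $V\subseteq L$. It then names each block of the original examples by the places in $V$ where the block fits.

### 4.1 Membership queries for blocks

Let $T$ be the set of blocks occurring in the words of $W$. This set never changes. Since $W$ covers $G$, every nonterminal is the label of a member of $T$.

**Definition 2** A *test* of $V$ is a context obtained from a word of $V$ by blanking out one occurrence of a block. The *row* of a block $x$ is

$$\operatorname{row}_V(x)=\{\,c : c\text{ is a test of }V\text{ and }c[x]\in L\,\}.$$

We put

$$R(V)=\{\,(s,t)\in T\times T:\operatorname{row}_V(s)\subseteq\operatorname{row}_V(t)\,\}.$$

Thus $(s,t)\in R(V)$ means that no test of $V$ refutes the substitution of $t$ for $s$. The relation $R(V)$ is computed by membership queries, and it can only shrink when $V$ grows. Blanking out a whole word shows that $\Box$ is a test.

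### 4.2 Procedure $\mathcal E$ for examples

> **Procedure $\mathcal E$**
>
> 1. Put $V:=W$.
> 2. While there are a test $c$ of $V$ and a block $p\in T$ such that $c[p]\in L$ and $R(V\cup\{c[p]\})\ne R(V)$, add the first such word $c[p]$ to $V$.
> 3. Write $\operatorname{row}$ for $\operatorname{row}_V$. Output the grammar that has, for each $t\in T$ written as in (1), the rule
> $$\operatorname{row}(t)\to(x_0\operatorname{row}(t_1)\,x_1\cdots\operatorname{row}(t_k)\,x_k).$$
> Its nonterminals are the rows of the members of $T$. Its start symbols are those containing $\Box$.

**Example 1** Take the start symbol $Z$ and the rules

$$Z\to(C0)\mid(C1)\mid(D0),\quad C\to(A0)\mid(e),\quad D\to(B0),\quad A\to(a),\quad B\to(b).$$

The words $(((a)0)0)$, $(((b)0)0)$ and $((e)1)$ together use all rules. Each is a characteristic example of the subgrammar formed by its own rules. Their tests are $\Box$, $(\Box0)$, $(\Box1)$ and $((\Box0)0)$, which distinguish all pairs of nonterminals except $A$ and $B$.

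Exchanging $(a)$ and $(b)$ between the first two words gives words of $L$, although the labels differ. So the exchange criterion of [Sak95a, Lemma 5] fails here.

Step 2 puts the block $((a)0)$ into the test $(\Box1)$ and adds the word $(((a)0)1)$. This word supplies the test $((\Box0)1)$, which accepts $(a)$ and rejects $(b)$.

## 5 Correctness and Complexity

Lemmas 2 and 3 concern the set $V$ at the end of Step 2, and Lemma 4 shows that this end is reached. By Lemma 1, blocks with the same label $A$ have the same row, which we denote by $\operatorname{row}(A)$. We have $\Box\in\operatorname{row}(A)$ if and only if $A\in S$.

**Lemma 2** If $\operatorname{row}(A)\subseteq\operatorname{row}(B)$ and $\beta[A]$ is a sentential form, then so is $\beta[B]$.

*Proof.* We use induction, for all $A$, $B$ and $\beta$ at once, on the depth of the displayed $A$ in a derivation tree of $\beta[A]$. At depth $0$ we have $\beta=\Box$ and $A\in S$. Then $\Box\in\operatorname{row}(B)$, so $B\in S$.

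Otherwise this $A$ is produced by a rule $E\to(\gamma A\delta)$. Since $W$ covers $G$, the same rule is at the root of the tree of some $p\in T$. Write $p=usv$, where $s\in T$ is the block derived from the indicated $A$. Choose $t\in T$ with label $B$ and put $p'=utv$. We claim that

$$\operatorname{row}(p)\subseteq\operatorname{row}(p'). \tag{2}$$

Let $c\in\operatorname{row}(p)$, so that $c[p]\in L$. Step 2 has ended, so $(s,t)\in R(V)=R(V\cup\{c[p]\})$. Now $c[u\Box v]$ is a test of $V\cup\{c[p]\}$, and writing $s$ in it gives a word of $L$. Hence so does writing $t$ in it. That is, $c[p']\in L$, which proves (2).

The row of $p$ is nonempty because $p$ occurs in an example. By (2), the block $p'$ occurs in a word of $L$, so it has a label $E'$. The decompositions (1) of $p$ and $p'$ differ only in having $t$ in place of $s$. The rule at the root of $p'$ is therefore $E'\to(\gamma B\delta)$, and (2) says that $\operatorname{row}(E)\subseteq\operatorname{row}(E')$.

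In the tree of $\beta[A]$, delete everything below the parent $E$ of the displayed $A$. This leaves a sentential form $\beta'[E]$ with $E$ at smaller depth. By induction, $\beta'[E']$ is a sentential form. Applying $E'\to(\gamma B\delta)$ and expanding $\gamma$ and $\delta$ as before gives $\beta[B]$. ∎

**Lemma 3** Up to the names of nonterminals, the output of $\mathcal E$ has exactly the rules and start symbols of $G$.

*Proof.* If $\operatorname{row}(A)=\operatorname{row}(B)$, then $A$ and $B$ are equivalent by Lemma 2, and $A=B$ because $G$ is reduced. So $A\mapsto\operatorname{row}(A)$ is a renaming of the nonterminals. Under it, Step 3 lists the start symbols of $G$ and the rules used in the trees of $W$. These are all the rules of $G$. ∎

**Lemma 4** The procedure $\mathcal E$ halts in time polynomial in the total length $n$ of $W$.

*Proof.* We have $|T|\le n$. Each addition to $V$ removes a pair from $R(V)$, so there are at most $n^2$ additions. A string $c[p]$ is at most $n$ symbols longer than some word already in $V$. Hence every set $V\cup\{c[p]\}$ considered has total length at most some $M=O(n^5)$, and so has at most $M$ tests.

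Each check of the loop condition tries at most $Mn$ strings $c[p]$. Computing each relation $R$ takes at most $Mn$ queries of length at most $M+n$, followed by at most $n^2$ comparisons of rows. Step 3 writes at most $n$ rules, each with at most $n$ symbols on its right side. ∎

Together, the lemmas give Sakamoto's theorem.

**Theorem 1** Given characteristic examples and membership queries, $\mathcal E$ outputs a parenthesis grammar for the target language $L$. Its running time is polynomial in the size of a minimal parenthesis grammar for $L$ and the length $\ell$ of a longest given example.

*Proof.* By Proposition 1 and Lemmas 3 and 4, the output is correct and the time is polynomial in $n\le|P|\ell$. It remains to compare $|P|$ with the size of a minimal parenthesis grammar $G'$ for $L$. On a set that covers both $G$ and $G'$, the output of $\mathcal E$ is a renaming of each, by Lemma 3. So $G'$ also has $|P|$ rules, and its size is at least $|P|$. ∎

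## 6 Concluding Remarks

The proof rests on one fact: if the examples cover the grammar and no single replacement refutes a further substitution, then every surviving substitution is valid in all contexts. Any covering set will do as input, and no bound on the lengths of the rules is needed.

The polynomial in Lemma 4 is generous. Lemma 2 uses only the test $c[u\Box v]$ of the word $c[p]$, where the blank replaces one of the $t_i$ in the decomposition (1) of $p$. One may therefore try and store such tests singly, instead of whole words. There are then at most $n+n^2$ stored tests, $n$ contexts $u\Box v$ and $n$ blocks, so $O(n^4)$ distinct queries suffice. This variant takes more bookkeeping and is close to Angluin's ID.
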